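# The Dimension Cost of Latent Search: Blind Messages and Frozen Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of continuous thought can keep many branches of a search in one vector. Zhu et al. (2025) use this to solve graph reachability in $D$ steps, with dimension linear in the number $n$ of vertices. Known limits on the dimension concern particular representations of the frontier. They leave open whether another mechanism could do with much less.

We determine the trade-off for searches of depth $D$ and width $w$ inside a polynomially larger graph. The model is any constant-depth softmax decoder, with arbitrary position-wise maps, that tolerates inverse-polynomial rounding errors. In dimension $d\le w$, the optimal number of steps is $\Theta(Dw/d)$. There is no logarithmic gap and no complexity assumption. For two layers we prove the law $\Theta(D\lceil w/d\rceil)$, also for $d>w$ and with error probability $1/3$. We also show that two-layer models need $\text{steps}\times\text{dimension}=\Omega(n/\log n)$ on dense graphs of depth two, so the linear dimension of Zhu et al. is optimal up to a logarithm.

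## 1 Introduction

Zhu et al. (2025) show that a two-layer transformer can run breadth-first search at one level per continuous thought. Their construction gives every vertex its own orthogonal direction. Real models have far fewer dimensions than there are search states, so it matters how much parallel search $d$ dimensions can support.

Existing answers assume that the thought stores the frontier, and then bound how much can be decoded from it. Such a bound limits a *representation*. It does not limit a *model*, which only has to output one bit. A model could sketch the frontier, precompute paths at the edge tokens, or keep its progress in the key–value cache. We prove that, at constant depth, all such strategies together gain at most a constant factor. There are two parts.

**Any depth: blind messages.** We hide $\Theta(Dw)$ bits at the ends of short paths. With a suitable edge order, a forward pass becomes a protocol in which each message is computed without one level of those paths. Such a protocol has exponentially small correlation with parities of the hidden bits. It follows that the thoughts must carry $\Omega(Dw\log n)$ bits in total, even if the network is much wider than its thoughts. A batched search matches this bound (§4).

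**Two layers: frozen summaries.** In a two-layer model we can fix everything that late edges learn about early edges, while leaving many early edges free. The model then becomes an ordinary two-party protocol. This gives tight bounds with two-sided error, and a nearly linear bound on dense graphs (§5).

Both parts express one law for models whose dimension is at most the frontier size:

$$\textbf{dimension}\times\textbf{steps}=\Theta(\textbf{size of the search}).$$

## 2 Related work

**Continuous thoughts.** Hao et al. (2024) introduced Coconut, which feeds the last hidden state back as the next input. Zhu et al. (2025) gave the reachability construction above. Rizvi-Martel et al. (2026) observe a critical width below which latent reasoning degrades.

**Capacity of superposition.** The closest results concern decoding. Gozeten et al. (2025) show that robustly decoding a mixture of $w$ out of $n$ states needs dimension $\Omega(w\log(n/w))$. *Structural Limits* (2026) shows that idealised superposition search with random spherical codes supports a beam of width $O(d/\ln n)$. Our lower bounds assume no code, no decoder and no search procedure. Our upper bound shows that, at logarithmic precision, another code removes the factor $\ln n$.

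**Lower bounds for transformers.** Chen, Peng and Wu (2024) proved the first unconditional bound for multi-layer decoders, for a single forward pass. We borrow their layout of shrinking blocks and their view of attention as short replies to later blocks. Bounds on discrete chains of thought are known for hard attention (Amiri et al., 2025) and for a bounded-bandwidth abstraction (Tomlinson et al., 2026). They do not cover continuous thoughts in multi-layer softmax models.

**Communication complexity.** Our blind protocols refine the one-way number-on-the-forehead protocols for tree pointer jumping of Viola and Wigderson (2009). Running a protocol on many copies of its first input is their idea. We combine it with a moment argument in the style of Babai, Nisan and Szegedy (1992). Extracting a linear bound from exact correctness follows Rao and Yehudayoff (2015).

## 3 Problem Setting

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. For $z\in\{\pm1\}^N$, let $\chi_S(z)=\prod_{i\in S}z_i$ and $\hat g(S)=\mathbb E_z[g(z)\chi_S(z)]$. The depth $L$ and the precision exponent $\kappa\ge8$ are fixed. Hidden constants may depend on them, and $n$ is sufficiently large in terms of them. Put
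$$K=2^L,\qquad \varepsilon_L=\frac1{20K^2}.$$

**Graph and task.** An instance of $\mathrm{Reach}(n,D,w)$ is a directed graph on $[n]$ with a root $r$ and a target $t$. It is promised that, for each $j\le D$, at most $w$ walks of length $j$ start at $r$. When the explored part is a tree, this says that each frontier has at most $w$ vertices.

The task is to decide whether a walk of length at most $D$ leads from $r$ to $t$. The task $\mathrm{Count}(n,D,w)$ asks for the number of such walks. The prompt consists of a start token, one token per edge in arbitrary order, and a query token $(r,t)$. Appendix F treats the format of Zhu et al.

**Architecture.** Position $i$ has an initial state $h_i^0\in\mathbb R^d$, determined by $i$ and its input. In layer $\ell\in[L]$, each head returns
$$\frac{\sum_{j\le i}e^{s_{ij}}v_{ij}}{\sum_{j\le i}e^{s_{ij}}}.$$
The score $s_{ij}$ and value $v_{ij}$ are arbitrary functions of $(i,j,h_i^{\ell-1},h_j^{\ell-1})$. The values of all heads in a layer have at most $d$ coordinates in total. The state $h_i^\ell\in\mathbb R^d$ is an arbitrary function of $h_i^{\ell-1}$ and the head outputs.

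This covers residual connections, normalisation, MLPs of any size and positional encodings. All maps may depend on $n,D,w$.

**Thoughts.** A run of $T$ *steps* consists of $T$ forward passes. Each of the first $T-1$ passes appends a thought in $\mathbb R^d$, drawn from a distribution determined by the last position's top state. The final pass draws the answer in the same way. In a *Coconut model* the thought is the top state itself and the answer is deterministic.

**Tolerance.** Some precision limit is needed, since one exact real number can encode a whole frontier. We assume that scores, values and thoughts have coordinates in $[-n^\kappa,n^\kappa]$. A perturbation is *admissible* if it changes each coordinate of each head output and thought by at most $n^{-\kappa}$. Every correctness guarantee must hold under any rule that chooses admissible perturbations from the run so far.

**Bandwidth.** A model has *bandwidth* $b\ge1$ if some set $Y$ of at most $2^b$ vectors approximates every possible thought within $n^{-\kappa}$ in each coordinate. Every model has bandwidth $O(d\log n)$. Over a polynomial vocabulary, mixtures of $s$ tokens have bandwidth $O(s\log n)$, and discrete tokens have bandwidth $O(\log n)$.

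## 4 Blind Messages: why constant depth cannot replace dimension

We first give the algorithm, then the instances on which it cannot be improved.

### 4.1 Batched search advances $\Theta(d)$ vertices per step

**Proposition 1 (Batched search).** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and $D,w\le n$, a two-layer Coconut model of dimension $d$ solves $\mathrm{Reach}(n,D,w)$ and $\mathrm{Count}(n,D,w)$ in $O(D\lceil w/d\rceil)$ steps. It uses dot-product attention and polynomial-time position-wise maps.*

Each head looks up one edge. The part of the frontier that does not fit in the current thought stays in earlier thoughts. The proof is in Appendix B.

### 4.2 The comb hides one bit behind each tooth

Let $D>K$, $w\ge2$ and $D,w\le n^{\varepsilon_L}$. Let $\gamma$ be the largest power of two with $\gamma^{2K^2}\le n$, and put
$$x=\gamma^{K+1},\qquad R=\lfloor (D-1)/K\rfloor,\qquad N=\lfloor w/2\rfloor R .$$
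Then
$$N\ge \frac{Dw}{6K},\qquad \log\gamma\ge\frac{\log n}{4K^2},\qquad N\le(2\gamma)^{1/5}.\tag{1}$$

From $r$ run $\lfloor w/2\rfloor$ disjoint paths, the *spines*, each of length $1+(R-1)K$. Their vertices at depths $1,1+K,\dots,1+(R-1)K$ are the *anchors*. We identify the anchors with $A_1=[N]$. Add vertex sets $A_j=[N]\times[x]^{j-1}$ for $2\le j\le K$, and two sinks $t$ and $\bot$.

Draw independent uniform tables
$$f_j:A_j\to[x]\quad(j<K),\qquad f_K:A_K\to\{\pm1\}.$$
For $j<K$, each $a\in A_j$ gets an edge to $(a,f_j(a))\in A_{j+1}$. Each $a\in A_K$ gets an edge to $t$ if $f_K(a)=-1$, and to $\bot$ otherwise.

Following these edges from anchor $i$ gives a path of $K$ edges, its *tooth*. Set $z_i=-1$ if the tooth ends in $t$, and $z_i=1$ otherwise. The vector $z$ is uniform, and the number of walks from $r$ to $t$ is $|\{i:z_i=-1\}|$.

All walks from $r$ have length at most $D$. For each length, a spine contributes at most one walk along itself and one into a tooth. The number of vertices is at most $3+NK+2Nx^{K-1}\le n$. After adding isolated vertices, we have a valid instance.

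List the edges in blocks $K,K-1,\dots,1$, where block $j$ holds the edges defined by $f_j$. The start token and the spine edges join block $K$. The query and the thoughts form block $0$.

### 4.3 The answer is nearly a low-degree polynomial in the hidden bits

**Proposition 2 (Fourier decay).** *Run an $L$-layer model of dimension $d\le n^{\varepsilon_L}$ and bandwidth $b$ on the comb for $T\le Dw\log n$ steps. There is an admissible perturbation rule such that, for every set $\mathcal A$ of answers, the function $g(z)=\Pr[\text{answer}\in\mathcal A\mid z]$ satisfies*
$$\sum_{|S|=k}|\hat g(S)|\le 2^{Tb+1}\gamma^{-k/4}\qquad\text{for all }k.$$

The idea is to fix the thoughts. In $\ell$ layers, pointer doubling lets a block follow a path through $2^\ell$ tables. Information from further away arrives in messages that were computed without one of the intervening tables. Lemma 7 bounds the effect of such messages, and summing over the thoughts costs a factor $2^{Tb}$. The proof is in Appendix C.

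### 4.4 The dimension–step law

**Theorem 3 (Lower bound at every depth).** *Let $D>2^L$, $w\ge2$ and $d,D,w\le n^{\varepsilon_L}$. Consider an $L$-layer model with dimension $d$, bandwidth $b$ and $T$ steps.*

*(i) Suppose that on $\mathrm{Reach}(n,D,w)$ it never answers "no" wrongly, and answers "no" with probability at least $1/2$ when that is correct. Then*
$$Tb\ \ge\ \frac{Dw\log n}{120\cdot 8^L}.$$

*(ii) The same bound holds if it solves $\mathrm{Count}(n,D,w)$ with probability at least $2/3$.*

*(iii) If it solves $\mathrm{Reach}(n,D,w)$ with probability at least $2/3$, then $Tb=\Omega(\sqrt{Dw}\,\log n)$.*

The proof is in Appendix D. Part (i) covers every model that is always correct. Combining it with $b=O(d\log n)$ and Proposition 1 gives the main result.

**Corollary 4 (Dimension–step law).** *Let $L\ge2$, let $D,w$ be as in Theorem 3, and let $d_0\le d\le w$. The least number of steps in which an $L$-layer Coconut model of dimension $d$ solves $\mathrm{Reach}(n,D,w)$ is*
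$$\Theta(Dw/d).$$
*In particular, $O(D)$ steps are possible if and only if $d=\Omega(w)$.*

The bound in Theorem 3 depends only on what is fed back. An always-correct model whose thoughts mix $s$ tokens needs $\Omega(Dw/s)$ steps, even if its internal dimension is as large as $n^{\varepsilon_L}$.

## 5 Frozen Summaries: two layers, bounded error and dense graphs

At the depth used by Zhu et al., we can allow two-sided error and dimensions above $w$. We can also treat frontiers of size comparable to the whole graph.

**Theorem 5 (Two layers).** *Consider a two-layer model of dimension $d$ that runs for $T$ steps and is correct with probability at least $2/3$.*

*(a) If it decides reachability on all $n$-vertex acyclic graphs whose paths have at most two edges, then $Td=\Omega(n/\log n)$.*

*(b) If it solves $\mathrm{Reach}(n,D,w)$, where $D\ge4$, $w\ge2$ and $d,D,w\le n^{\varepsilon_2}$, then $T=\Omega(D\lceil w/d\rceil)$.*

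Part (a) places no restriction on $d$. It shows that a two-layer model taking $O(D)$ steps on all graphs needs dimension $\Omega(n/\log n)$. Part (b) matches Proposition 1.

The proof uses the fact that a first-layer query depends only on one token and its position. Late tokens can therefore ask only a few different questions about early tokens. We fix the answers to all of them by pigeonhole, and embed a communication problem in the early edges that remain free (Appendix E).

## 6 Conclusion and Discussion

**The question settled.** In the regime of Corollary 4, each dimension of a continuous thought is worth a constant number of frontier vertices per step. No encoding and no use of the cache improves this by more than a constant factor.

**Contributions.** **(i)** We prove a mechanism-independent lower bound at every constant depth, with a matching construction. **(ii)** For two layers, the law extends to $d>w$ and to bounded error. **(iii)** For two layers on dense graphs, $O(D)$ steps require nearly linear dimension.

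**Limitations and outlook.** For $L\ge3$, three questions remain open:

- whether the square root in Theorem 3(iii) can be removed;
- whether $\Omega(D)$ steps are needed when $d\gg w$;
- whether the law extends beyond $d,D,w\le n^{\varepsilon_L}$.

The hard graphs and their edge order are adversarial. Proposition 1 uses general position-wise maps rather than one-hidden-layer MLPs. We make no claim about what training finds.

## Appendix A: Core lemmas

### A.1 Attention has short summaries

Fix a position $i$, a layer $\ell$, and a nonempty set $J$ of positions at most $i$. For each head, put
$$Z_J=\sum_{j\in J}e^{s_{ij}},\qquad \bar v_J=Z_J^{-1}\sum_{j\in J}e^{s_{ij}}v_{ij}.$$
The *summary* of $J$ for $i$ lists $\ln Z_J$ and $\bar v_J$ for all heads, rounded to multiples of $\delta=n^{-2\kappa}/4$. It is determined by the layer-$(\ell-1)$ states at $i$ and in $J$.

**Lemma 6.** *On sequences of length at most $n^3$, a summary takes $B=O(d\log n)$ bits. Partition the positions up to $i$, and compute the head outputs using summaries for some parts and exact values for the rest. The resulting perturbation is admissible.*

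*Proof.* A summary has at most $2d$ numbers, each of magnitude at most $n^\kappa+3\ln n$ before rounding. This gives the bound on $B$.

A head outputs $\sum_JZ_J\bar v_J/\sum_JZ_J$. Rounding multiplies each normalised weight by a factor in $[e^{-2\delta},e^{2\delta}]$, and moves each coordinate of $\bar v_J$ by at most $\delta$. The error is at most $\delta+(e^{2\delta}-1)n^\kappa\le4\delta n^\kappa=n^{-\kappa}$. ∎

### A.2 Blind protocols have small correlation with parities

Use the tables of §4.2. Define $z^{(K)}=f_K$ and, for $e<K$ and $a\in A_e$,
$$z^{(e)}(a)=z^{(e+1)}(a,f_e(a)).$$
Thus $z^{(1)}=z$. Fix an even integer $q\ge2$ such that $\theta=\sqrt{q/x}$ satisfies $K\theta\le1$.

A *blind protocol at level $e\in[K]$* has inputs $f_e,\dots,f_K$ and finitely many messages. Each message $M$ is a bit string of fixed length $|M|$. It has a *blind level* $\lambda(M)\in\{e,\dots,K-1\}$ and an *origin* $o(M)\in\{0,\dots,\lambda(M)-1\}$. It is a function of

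- the tables $f_i$ with $i\ge\max(o(M),e)$ and $i\ne\lambda(M)$, and
- the messages $M'$ with $\lambda(M')<\lambda(M)$ and $o(M')\ge o(M)$.

The output $V\in[-1,1]$ is a function of $f_e,\dots,f_{K-1}$ and all messages. All these functions are defined for every value of their arguments. The *cost* of the protocol is
$$C=\sum_M |M|\,q^{-(\max(o(M),e)-e+1)}.$$

**Lemma 7 (Correlation bound).** *For every blind protocol at level $e$ and every $S\subseteq A_e$,*
$$\big|\mathbb E[V\chi_S(z^{(e)})]\big|\le2^{C}\big((K-e+1)\theta\big)^{|S|}.$$

*Proof.* We use downward induction on $e$. For $e=K$ there are no messages and $V$ is constant. The expectation is zero unless $S=\emptyset$, when it has magnitude at most one. Now let $e<K$.

**Step 1: remove the first messages.** The messages with blind level $e$ depend only on $f_{>e}$. Call their joint value $\mu(f_{>e})$ and their total length $c$.

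For $\mu\in\{0,1\}^c$, let $V_\mu$ be the output when these messages are replaced by the constant $\mu$ and all other messages follow their rules. Put
$$F_\mu(f_{>e})=\mathbb E_{f_e}[V_\mu\,\chi_S(z^{(e)})].$$
Jensen's inequality and the evenness of $q$ give
$$\big|\mathbb E[V\chi_S(z^{(e)})]\big|^q\le\mathbb E\big[F_{\mu(f_{>e})}(f_{>e})^q\big]\le\sum_\mu\mathbb E[F_\mu^q].\tag{2}$$

**Step 2: expand the power.** Let $\phi_1,\dots,\phi_q$ be independent copies of $f_e$. Let $S'\subseteq A_{e+1}$ consist of the pairs $(a,v)$ such that $a\in S$ and $\phi_s(a)=v$ for an odd number of indices $s$. Then
$$\mathbb E[F_\mu^q]=\mathbb E_\phi\,\mathbb E_{f_{>e}}\Big[\chi_{S'}(z^{(e+1)})\prod_{s=1}^qV_\mu(\phi_s,f_{>e})\Big].\tag{3}$$

**Step 3: the product is a blind protocol.** Fix $\mu$ and $\phi$. Keep $q$ copies of each remaining message of origin at most $e$, one for each factor in (3).

A message of origin greater than $e$ does not depend on $f_e$ or on any message of origin at most $e$. In particular it does not depend on $\mu$. So it is the same in all factors, and one copy suffices.

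With blind levels and origins unchanged, this is a blind protocol at level $e+1$ whose output is the product in (3). Each remaining message contributes $q$ times its former cost. The removed messages contributed $c/q$. The new cost is therefore $qC-c$.

Put $\rho=(K-e)\theta\in[\theta,1]$. The induction hypothesis, (2) and (3) give
$$\big|\mathbb E[V\chi_S(z^{(e)})]\big|^q\le2^{c}\,2^{qC-c}\,\mathbb E_\phi\,\rho^{|S'|}.\tag{4}$$

**Step 4: count collisions.** For $a\in S$, let $X_a$ count the draws among $\phi_1(a),\dots,\phi_q(a)$ that repeat an earlier draw. At least $q-2X_a$ values occur exactly once, so $|S'|\ge\sum_{a\in S}(q-2X_a)$.

Each draw is a repeat with conditional probability at most $q/x=\theta^2$, and different $a$ are independent. Hence
$$\mathbb E_\phi\,\rho^{|S'|}\le\big[\rho^q(1+\theta^2\rho^{-2})^q\big]^{|S|}\le(\rho+\theta)^{q|S|}.$$
Substitute this in (4) and take $q$-th roots. ∎

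## Appendix B: Proof of Proposition 1 (batched search)

**Strategy.** We implement exact lookups by standard attention constructions, then run a paged search.

**Step 1: fetching and counting.** For a given head, give each position other than the start token an integer address $\beta\in[0,n^3]$, with $0$ meaning no address. Its key is $(\beta,\beta^2,0)$. The start token has key $(0,0,1)$. Let $1\le\alpha\le n^3$.

- The query $n(2\alpha,-1,0)$ scores $n\alpha^2$ at address $\alpha$ and at most $n(\alpha^2-1)$ elsewhere. If exactly one position has address $\alpha$, the head *fetches* its value.
- The query $n(2\alpha,-1,\alpha^2)$ ties the start token with the $k$ positions of address $\alpha$. With value $1$ at the start token and $0$ elsewhere, the head returns $1/(k+1)$, and so *counts* them.

Both outputs have error $e^{-\Omega(n)}$. Fetched values will be integers in $[0,n^3]$, and counts will be at most $n$. Both can thus be recovered exactly after an admissible perturbation. All scores have magnitude at most $n^8$.

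**Step 2: a machine with $s$ parallel lookups.** In layer 1, each edge $(u,v)$ counts the edges with tail $u$ up to and including itself. Call this its rank. At the query and at each thought, the first position-wise map rounds the input to integers and prepares the next queries and keys.

Layer 2 has three kinds of head:

- $s$ counting heads, addressed by tail, which return out-degrees;
- $s$ fetching heads, addressed by $(u-1)n+\text{rank}$, which return out-neighbours;
- one fetching head, addressed by step number, which returns an earlier machine state.

Outputs of unused heads are ignored. The second position-wise map writes the next machine state, including its step number.

Thus dimension $O(s)$ simulates a machine whose state is $O(s)$ integers in $[0,n^3]$. In one step it can ask for $s$ degrees and $s$ neighbours, and reread one earlier state. Take $s=\lfloor d/d_0\rfloor$ for a suitable constant $d_0$.

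**Step 3: the search.** For each $j\le D$ in turn, we list the endpoints of the length-$j$ walks from $r$, with multiplicity. The list is split into at most $\lceil w/s\rceil$ pages of at most $s$ entries. Each page is stored in one machine state, together with the step number of the previous page.

To form the next list, read each page, ask for its degrees, and fetch its out-neighbours $s$ at a time into a buffer. Write a page whenever the buffer holds at least $s$ entries, and flush the buffer at the end of the level.

The next list has at most $w$ entries, so a level takes $O(\lceil w/s\rceil)$ steps. Counting the occurrences of $t$ solves both tasks. ∎

**Remark.** If $s\ge w$, a whole list fits in one state and duplicates can be deleted at no cost. Reachability then takes $O(D)$ steps under the weaker promise that at most $w$ edges leave each set of endpoints.

## Appendix C: Proof of Proposition 2 (Fourier decay)

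**Setup.** Put $q=\gamma^K$, so that $\theta=\gamma^{-1/2}$. Block $0$ has $T$ positions. For $1\le j<K$, block $j$ has $Nx^{j-1}$ positions.

**Step 1: the perturbation rule.** Round every thought to $Y$. For each pair $(j,\ell)$ with $\ell\ge1$ and $j+2^\ell\le K$, compute layer $\ell$ in block $j$ as follows. Each position uses one summary for the union of the blocks with index greater than $j+2^{\ell-1}$. It treats its other visible positions exactly. Let $M_{j,\ell}$ be the list of these summaries.

All other attention is exact. This rule is admissible by Lemma 6. It is also causal, so the states of a block $j\ge1$ depend only on $f_{\ge j}$.

**Step 2: fix the thoughts.** For $y\in Y^{T-1}$, run the perturbed network with block $0$ equal to the query followed by $y$. Let $V_y\in[0,1]$ be the product of

- the probability, for each $i<T$, that the top state at position $i$ of block $0$ yields the rounded thought $y_i$, and
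- the probability that the last top state yields an answer in $\mathcal A$.

By causality and the chain rule,
$$\Pr[\text{answer}\in\mathcal A\mid f_1,\dots,f_K]=\sum_yV_y.\tag{5}$$

**Step 3: each $V_y$ is the output of a blind protocol.** Fix $y$. Give $M_{j,\ell}$ origin $j$ and blind level $j+2^{\ell-1}$. Write $H_j^\ell$ for the layer-$\ell$ states of block $j$, and regard $f_0$ as a constant.

*Claim.* If $j+2^\ell\le K$, then $H_j^\ell$ is a function of $f_j,\dots,f_{j+2^\ell-1}$ and of the messages with origin at least $j$ and blind level at most $j+2^\ell-1$.

For $\ell=0$ this is immediate. For $\ell\ge1$, the states $H_j^\ell$ are determined by $M_{j,\ell}$ and by $H_{j'}^{\ell-1}$ for $j\le j'\le j+2^{\ell-1}$. Each such $j'$ satisfies $j'+2^{\ell-1}\le j+2^\ell$, so the induction hypothesis applies and uses only permitted arguments. The blind level of $M_{j,\ell}$ is also at most $j+2^\ell-1$. This proves the claim.

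Now put $\lambda=j+2^{\ell-1}$. The message $M_{j,\ell}$ is determined by $H_j^{\ell-1}$ and $f_{>\lambda}$. By the claim, it is a function of

- the tables $f_j,\dots,f_{\lambda-1}$ and $f_{>\lambda}$, and
- messages with origin at least $j$ and blind level below $\lambda$.

These are exactly the permitted arguments. Finally, $V_y$ is determined by $H_0^L$, and hence by $f_1,\dots,f_{K-1}$ and the messages. Extending these functions arbitrarily to argument values that never occur gives a blind protocol at level $1$.

**Step 4: its cost is at most one.** There are at most $LK$ messages. One of origin $0$ costs $BT/q\le BT/\gamma^2$. One of origin $1\le j\le K-2$ costs
$$BNx^{j-1}q^{-j}=BN\gamma^{j-1-K}\le BN/\gamma^2.$$
We have $B\max(T,N)=O(n^{3\varepsilon_L}\log^2n)$ and $\gamma^2\ge n^{20\varepsilon_L}/4$. So the total cost is at most one for large $n$.

**Step 5: sum over the thoughts.** Lemma 7 and (5) give
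$$|\hat g(S)|\le2^{Tb+1}(K/\sqrt\gamma)^{|S|}.$$
There are at most $N^k$ sets of size $k$. By (1), $NK/\sqrt\gamma\le\gamma^{-1/4}$ for large $n$. ∎

## Appendix D: Proof of Theorem 3 (lower bound at every depth)

If $T>Dw\log n$, all three bounds hold because $b\ge1$. Otherwise apply Proposition 2.

**Parts (i) and (ii).** In (i), let $g$ be the probability of answering "no". It vanishes except at $z=(1,\dots,1)$, where it is at least $1/2$. Hence $|\hat g([N])|\ge2^{-N-1}$.

In (ii), let $g$ be the probability of an even answer. It is at least $2/3$ when $\chi_{[N]}(z)=1$ and at most $1/3$ otherwise. Hence $\hat g([N])\ge1/6$.

In both cases $2^{-N-2}\le2^{Tb+1}\gamma^{-N/4}$. For large $n$, (1) then gives
$$Tb\ge N\Big(\frac{\log\gamma}4-1\Big)-3\ge\frac{N\log\gamma}5\ge\frac{Dw\log n}{120K^3}.$$

**Part (iii).** The probability $g$ of answering "yes" is everywhere within $1/3$ of the OR of the events $z_i=-1$. Let $k\ge1$ be the least degree of a polynomial that is everywhere within $5/12$ of this OR. Nisan and Szegedy (1994) show that approximating OR on $N$ bits to any fixed error below $1/2$ needs degree $\Omega(\sqrt N)$. So $k=\Omega(\sqrt N)$.

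Deleting the terms of degree at least $k$ must change $g$ by more than $1/12$ somewhere. Therefore
$$\tfrac1{12}<\sum_{|S|\ge k}|\hat g(S)|\le2^{Tb+2}\gamma^{-k/4}.$$
Thus $Tb\ge\tfrac k4\log\gamma-6=\Omega(\sqrt{Dw}\,\log n)$. ∎

## Appendix E: Proof of Theorem 5 (two layers)

**Setup.** We may assume $T\le n$. We use three published results. Protocols have public randomness and error at most $1/3$.

- **Disjointness** (Kalyanasundaram and Schnitger, 1992). Deciding whether two subsets of $[k]$ intersect takes $\Omega(k)$ bits.
- **Pointer chasing** (Yehudayoff, 2020). Alice and Bob each hold a map $[m]\to[m]$. Starting from $1$, the maps are applied alternately, $k\ge4$ times in all. Computing the parity of the result with at most $k/2$ messages takes $\Omega(m/k)-O(k\log m)$ bits.
- **Shattering** (Karpovsky and Milman, 1978). If $\mathcal C\subseteq[m]^M$ and $|\mathcal C|>\sum_{i<k}\binom Mi(m-1)^{M-i}$, then $\mathcal C$ realises all $m^k$ patterns on some $k$ coordinates.

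Consider prompts with three blocks of fixed lengths, followed by a public query. The first block contains the start token and is determined by Bob's input $\beta\in[m]^M$. The second is public. The third belongs to Alice, and its (position, token) pairs come from a fixed list of size $\sigma$.

**Lemma 8 (Freezing).** *Suppose $\sigma B\le M/(8m)$. There are $\mathcal C\subseteq[m]^M$ and $I\subseteq[M]$, independent of the contents of the public block and the query, such that:*

1. *$|I|\ge M/(2m)$, and $\mathcal C$ realises every pattern on $I$;*
2. *for $\beta\in\mathcal C$, the players can simulate an admissibly perturbed run with $4T$ messages of $B$ bits each.*

*Proof.* For each of Alice's $\sigma$ possible pairs, record the first-layer summary of Bob's block. This record has $\sigma B$ bits and depends only on $\beta$. Let $\mathcal C$ be a largest class of inputs with the same record. Its density is at least $2^{-\sigma B}>e^{-M/(8m)}$.

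For $k=\lceil M/(2m)\rceil$, the shattering threshold divided by $m^M$ equals
$$\Pr[\mathrm{Bin}(M,1/m)<M/(2m)]\le e^{-M/(8m)},$$
where the inequality is Chernoff's bound. This proves item 1.

Bob computes the exact first-layer states of his block and the public block. Alice computes hers from the fixed record, the public block and her own tokens. Second-layer states of these three blocks are never used.

Both players maintain the states of the query and the thoughts. For each new position and each of the two layers, Bob sends the summary of the first two blocks and Alice sends that of the third. Any sampling uses public randomness. By Lemma 6, the run is admissibly perturbed. ∎

**Step 1: dense graphs.** Put $\nu=\lfloor(n-1)/4\rfloor$. Use vertices $r$ and $u_i,u_i',v_i,v_i'$ for $i\in[\nu]$. For each pair $(i,j)$, Bob chooses the edge $u_i\to v_j$ or the edge $u_i\to v_j'$. For each $i$, Alice chooses $r\to u_i$ or $r\to u_i'$. The public block is empty. Thus $m=2$, $M=\nu^2$ and $\sigma=2\nu$.

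If $B>\nu/32$, then $d=\Omega(n/\log n)$ and we are done. Otherwise Lemma 8 gives $|I|\ge\nu^2/4$. So for some $j$, the set $J=\{i:(i,j)\in I\}$ has size at least $\nu/4$. Set $t=v_j$.

Given subsets of $J$, Alice includes $r\to u_i$ exactly for the $i$ in hers. Bob picks $\beta\in\mathcal C$ that, for $i\in J$, includes $u_i\to v_j$ exactly for the $i$ in his. The target is reachable if and only if the subsets intersect. Hence $4TB=\Omega(n)$, which proves (a).

**Step 2: the bound $Td=\Omega(Dw)$.** Use the spines of §4.2 with spacing $3$ in place of $K$. They have $N=\lfloor w/2\rfloor\lfloor(D-1)/3\rfloor=\Omega(Dw)$ anchors. Put $p=\lfloor\frac14\log n\rfloor$. Add a vertex $(i,P)$ for each $i\in[N]$ and $P\subseteq[p]$, and add $M=\lfloor n/2\rfloor$ further vertices, called leaves.

Alice holds $P_1,\dots,P_N\subseteq[p]$ and joins anchor $i$ to $(i,P_i)$. Bob joins each leaf to $t$ or $\bot$. Here $m=2$ and $\sigma=N2^p$, so $\sigma B\le M/16$ for large $n$. Lemma 8 gives $|I|\ge M/4\ge N2^p$. The public block contains the spines and joins the vertices $(i,P)$ to distinct leaves in $I$.

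Given $Q_1,\dots,Q_N\subseteq[p]$, Bob picks $\beta\in\mathcal C$ in which the leaf of $(i,P)$ points to $t$ exactly when $P\cap Q_i\ne\emptyset$. This is a valid instance. Its answer is "yes" exactly when $P_i\cap Q_i\ne\emptyset$ for some $i$, which is disjointness on $Np$ elements. Hence $4TB=\Omega(Dw\log n)$, and so $Td=\Omega(Dw)$.

**Step 3: the bound $T=\Omega(D)$.** Put
$$R=\lfloor(D-1)/3\rfloor,\qquad m=\lfloor n^{1/4}\rfloor,\qquad \sigma=Rm^2,\qquad M=8m\sigma B.$$
Use vertices $u_{i,a}$ for $i\le R+1$ and $a\in[m]$. For $i\le R$, add vertices $v_{i,a}$ for $a\in[m]$ and $l_{i,c}$ for $c\in[M]$. Together with $t$, these are $O(R^2Bm^3)\le n$ vertices.

Alice holds $\alpha:[m]\to[m]$ and supplies the edges $u_{i,a}\to v_{i,\alpha(a)}$. Bob supplies the edges $l_{i,c}\to u_{i+1,\beta(c)}$.

Lemma 8 gives $|I|\ge m$, so fix an injection $\iota:[m]\to I$. The public edges are $v_{i,a}\to l_{i,\iota(a)}$, and $u_{R+1,a}\to t$ for odd $a$. The root is $u_{1,1}$.

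Bob can make $\beta\circ\iota$ equal any map $[m]\to[m]$. Out-degrees are at most one, and walks have length at most $3R+1\le D$. The answer is the parity of $2R$-step pointer chasing.

If $4T\le R$, this problem is solved with at most $R$ messages and $RB$ bits. That is impossible, because $RB+R\log m=o(m/R)$. Hence $T>R/4=\Omega(D)$. Together with Step 2, this proves (b). ∎

## Appendix F: The prompt format of Zhu et al.

Zhu et al. use three tokens per edge and a constant number of query and answer tokens. This changes block lengths, $\sigma$ and the number of messages by constant factors, so the lower bounds keep their order.

They also ask which of two candidates $t_1,t_2$ is reachable, under the promise that exactly one is. The two main bounds extend to this version.

**Theorem 3(i), for always-correct models and $w\ge4$.** Split the teeth into two nearly equal groups. Teeth in group $i$ end in $t_i$ or $\bot$.

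Conditioned on all teeth ending in $\bot$, one candidate, say $t_1$, is the answer with probability at least $1/2$. By averaging, fix the tables of group 1 so that its teeth end in $\bot$ and this still holds. On the remaining teeth, the answer $t_1$ behaves exactly like "no" in Appendix D. The fixed edges enlarge each block by only a constant factor, so $Tb=\Omega(Dw\log n)$.

**Theorem 5(a).** The set $I\subseteq[\nu]^2$ has density at least $1/4$. By convexity, two of its columns share $\Omega(\nu)$ rows. Use these columns as the candidates, and split the shared rows into two equal halves. Each half carries a disjointness instance in its own column and has no edges to the other. The protocol now tells which of two instances intersects, provided exactly one does.

Fix any distribution on disjoint inputs. Place the real input on a random side and a public sample from the distribution on the other. Accept if the real side is named. Every intersecting input is accepted with probability at least $2/3$. By symmetry, an input drawn from the distribution is accepted with probability exactly $1/2$.

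By the minimax theorem, one protocol achieves this gap on all inputs. A constant number of repetitions then solves disjointness, so $Td=\Omega(n/\log n)$. ∎
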